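# A Sharp Threshold for Hidden Convexity and Tractability in Stochastic Cobb-Douglas Production Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of maximizing expected Cobb-Douglas production efficiency, with constant returns to scale, over a packing polytope. The numbers of inputs and scenarios are arbitrary, and the scenario probabilities may be ambiguous within a polytope. Let $\rho,\tau\in[0,1]$ bound the Birkhoff contraction coefficients of the exponent matrix and the cost matrix. If $(\rho+\tau)^2+\tau^2\le1$, the set of attainable efficiency vectors is convex, and an $\epsilon$-optimal solution is computable in time polynomial in the input length and $\log(1/\epsilon)$. For every other pair $(\rho,\tau)$, convexity can fail and this task is NP-hard, even with two scenarios. For deterministic exponents, the condition allows every cost coefficient to vary by a factor of $3+2\sqrt2\approx5.83$. We also give a fully polynomial-time approximation scheme for all fixed $\rho,\tau<1$. No such scheme exists in the remaining cases unless P = NP.

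*Keywords:* Fractional programming, Stochastic production efficiency, Hidden convexity, Distributionally robust optimization, Computational complexity

## 1. Introduction

Consider a firm that chooses $n$ inputs before learning which of $K$ scenarios occurs. Its efficiency in scenario $k\in[K]:=\{1,\dots,K\}$ is

$$
\gamma_k(x)=\frac{f_k(x)}{g_k(x)},\qquad f_k(x)=a_{k0}\prod_{j=1}^n x_j^{a_{kj}},\qquad g_k(x)=c_{k0}+\sum_{j=1}^n c_{kj}x_j ,
$$

where the exponents are nonnegative and sum to one. Dey, Kim & Mehrotra (2024) formulated the problem

$$
\vartheta^*:=\max_{x\in\mathcal X}\ \min_{p\in\mathcal D}\ \sum_{k=1}^K p_k\gamma_k(x). \tag{1}
$$

As in their experiments, we take $\mathcal X$ to be a packing polytope and $\mathcal D$ to be a polytope of probability vectors. A singleton $\mathcal D$ gives the *stochastic* problem, and a general $\mathcal D$ gives the *distributionally robust* problem.

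Their branch-and-bound algorithm handles general convex-concave ratios. Its iteration bound has one factor of order $\epsilon^{-1/2}$ per scenario, and their experiments stop at ten scenarios. Sample average approximations usually need many more. We determine when this growth can be avoided for (1).

The answer depends on how much the scenarios differ. For a positive matrix $B$, define its largest cross ratio and its *Birkhoff coefficient* by

$$
\kappa(B)=\max_{k,l,i,j}\frac{B_{ki}B_{lj}}{B_{kj}B_{li}},\qquad \operatorname{bc}(B)=\frac{\sqrt{\kappa(B)}-1}{\sqrt{\kappa(B)}+1}.
$$

Set $\operatorname{bc}(B)=1$ if $B$ has a zero entry. Let $\mathbf a$ be the $K\times n$ matrix of exponents. Let $\mathbf c$ be the $K\times(n+1)$ matrix of costs, including fixed costs. We write $\mathcal I(\rho,\tau)$ for the class of instances with $\operatorname{bc}(\mathbf a)\le\rho$ and $\operatorname{bc}(\mathbf c)\le\tau$. The threshold is

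$$
(\rho+\tau)^2+\tau^2\le1. \tag{2}
$$

### 1.1. Motivating Examples

If each column of a positive matrix varies by a factor of at most $R$, then its Birkhoff coefficient is at most $(R-1)/(R+1)$.

*Uncertain prices.* Suppose the exponents are known, so that $\rho=0$. Then (2) holds if each cost coefficient varies by a factor of at most $3+2\sqrt2$. The productivities $a_{k0}$ and the dependence among prices are unrestricted. If the factor is at most two, seven geometric programs solve the stochastic problem to relative accuracy $10^{-5}$, for every $K$ and $n$.

*Uncertain prices and technology.* If exponents and costs both vary, (2) holds when each varies by a factor of at most $(3+\sqrt5)/2\approx2.62$.

### 1.2. Contributions

Table 1 covers every fixed pair $(\rho,\tau)\in[0,1]^2$. Here $L$ is the input length. A fully polynomial-time approximation scheme (FPTAS) runs in time polynomial in $L$ and $1/\epsilon$.

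Table 1: Complexity of (1) on $\mathcal I(\rho,\tau)$. Negative entries assume P ≠ NP and hold already for the stochastic problem.

| Parameters | Time polynomial in $L$ and $\log(1/\epsilon)$ | FPTAS |
|---|---|---|
| (2) holds | Yes (Theorem 4.2) | Yes |
| (2) fails and $\max\{\rho,\tau\}<1$ | No (Theorem 6.1) | Yes (Theorem 5.1) |
| (2) fails and $\max\{\rho,\tau\}=1$ | No | No (Theorem 6.2) |

The first row rests on a structural result. Although the objective need not be concave, (2) makes the set of attainable efficiency vectors convex. Strictly inside the threshold, a simple iteration solves the stochastic problem at a global linear rate independent of $K$ and $n$.

The FPTAS in the second row needs no assumption on the rank of the data. Its degree depends on $\rho$ and $\tau$ and is very large, so it serves as a complexity result only.

## 2. Literature Review

### 2.1. Algorithms for Sums of Ratios

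One Cobb-Douglas ratio reduces to a convex program (Charnes & Cooper, 1962; Bradley & Frey, 1974). Sums of ratios are NP-hard even with two terms (Matsui, 1996; Freund & Jarre, 2001). The global methods of Benson (2002), Kim & Mehrotra (2021) and Dey et al. (2024) branch in a space whose dimension grows with $K$. The approximation schemes of Depetrini & Locatelli (2011) and Mittal & Schulz (2013) require a fixed number of ratios or fixed rank. We know of no earlier polynomial-time global algorithm or FPTAS for (1) with unrestricted $K$, $n$ and rank.

### 2.2. Related Techniques

The closest antecedent of Section 3 is Gautier, Hein & Tudisco (2020). They use the contraction theorem of Birkhoff (1957) to compute matrix norms $\|B\|_{q\to p}$, for $1<p,q<\infty$, when $\operatorname{bc}(B)^2(p-1)/(q-1)<1$. Lemma 3.3 applies this method to an expression involving two matrices. When $\rho=0$, that lemma is a reverse hypercontractive inequality, whose symmetric two-point case is due to Borell (1982).

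Algorithm 1 is a condensation method (Avriel & Williams, 1970), and its analysis uses relative entropy in the manner of Arimoto (1972). Section 5 uses the quadratic transform (Benson, 2004; Shen & Yu, 2018) and row sampling (Frieze et al., 2004). Separating a few strong interactions from a weak remainder has an analogue for Ising models (Koehler et al., 2022). Section 6 builds on Pardalos & Vavasis (1991) and Motzkin & Straus (1965).

## 3. Hidden Convexity

### 3.1. A General Framework

We use the following standing assumptions.

- **(A1)** $\mathcal X=\{x\ge0: Ax\le b\}$, where $A\ge0$ has no zero column and $b>0$.
- **(A2)** $a_{k0},c_{k0}>0$, all $a_{kj},c_{kj}\ge0$, and $\sum_{j=1}^n a_{kj}=1$ for each $k$.
- **(A3)** $\mathcal D$ is a nonempty set of probability vectors given by linear constraints, possibly with auxiliary variables.

In complexity statements the data are rational, with total encoding length $L$. A feasible point is *$\epsilon$-optimal* if its value is at least $(1-\epsilon)\vartheta^*$. Products, quotients, powers and logarithms of vectors are componentwise. We write $\operatorname{osc}v=\max_jv_j-\min_jv_j$.

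Birkhoff's theorem (see Gautier et al., 2020, Theorems 3.1 and 3.2) states that, for a positive matrix $B$ and positive vectors $u,u'$,

$$
\operatorname{osc}\log\frac{Bu}{Bu'}\le\operatorname{bc}(B)\,\operatorname{osc}\log\frac{u}{u'}. \tag{3}
$$

If $B$ is row-stochastic, taking $u=e^{tv}$, $u'=\mathbf 1$ and $t\downarrow0$ gives

$$
\operatorname{osc}(Bv)\le\operatorname{bc}(B)\operatorname{osc}v. \tag{4}
$$

Transposition and positive scaling of rows or columns preserve $\kappa(B)$. Deleting rows cannot increase it. Neither can replacing the columns by nonzero nonnegative combinations of them, because the ratio between two rows then stays within its original range.

### 3.2. Stationary Points

A point $\bar x\in\mathcal X$ is *stationary* for a function $F$ if $\nabla F(\bar x)^T(x-\bar x)\le0$ for all $x\in\mathcal X$.

**Lemma 3.1.** *Let $u_1,\dots,u_K$ be continuously differentiable near $\bar x$, and let $\mathcal P$ be a polytope. If $\bar x$ maximizes $\min_{p\in\mathcal P}p^Tu(x)$ over $\mathcal X$, then $\bar x$ is stationary for $\bar p^Tu$, for some $\bar p$ attaining the minimum at $\bar x$.*

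*Proof.* Let $\bar{\mathcal P}$ be the face of minimizers at $\bar x$. The directional derivative toward $x\in\mathcal X$ is $\min_{p\in\bar{\mathcal P}}\sum_kp_k\nabla u_k(\bar x)^T(x-\bar x)$, and it is nonpositive. Apply the minimax theorem on $\mathcal X\times\bar{\mathcal P}$. $\square$

In the rest of this section $\rho,\tau<1$, so $\mathbf a$ and $\mathbf c$ are positive. Since the rows of $\mathbf a$ sum to one, $a_{kj}\le\kappa(\mathbf a)a_{lj}$ for all $k,l\in[K]$ and $j\in[n]$.

For a probability vector $Q$, call a positive $\bar x\in\mathcal X$ *$Q$-stationary* if it is stationary for $\sum_kQ_k\log\gamma_k$. With $\phi=x/\bar x$, this means

$$
\sum_kQ_k\sum_{j=1}^na_{kj}\phi_j\le\sum_kQ_k\frac{g_k(x)}{g_k(\bar x)},\qquad x\in\mathcal X. \tag{5}
$$

A positive stationary point of $p^T\gamma$ is $Q$-stationary for $Q_k\propto p_k\gamma_k(\bar x)$. Define the cost shares at $\bar x$ by $s_{k0}=c_{k0}/g_k(\bar x)$ and $s_{kj}=c_{kj}\bar x_j/g_k(\bar x)$.

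**Lemma 3.2.** *Let $\bar x$ be $Q$-stationary, and put $\nu_j=\sum_kQ_k(a_{kj}-s_{kj})$ for $j\in[n]$. Then, for every $x\in\mathcal X$:*

*(a) $\nu\ge0$ and $\nu^T\phi\le\nu^T\mathbf 1=\sum_kQ_ks_{k0}$.*

*(b) $\gamma_k(x)\le\kappa(\mathbf a)\kappa(\mathbf c)\gamma_k(\bar x)$ for every $k$.*

*Proof.* Inequality (5) is equivalent to $\nu^T(\phi-\mathbf 1)\le0$. By (A1), setting coordinate $j$ of $\bar x$ to zero gives a feasible point, so $\nu_j\ge0$. The equality in (a) holds because exponents and shares both sum to one.

For (b), the arithmetic-geometric mean inequality and (5) give

$$
\frac{f_k(x)}{f_k(\bar x)}\le\sum_ja_{kj}\phi_j\le\kappa(\mathbf a)\sum_lQ_l\frac{g_l(x)}{g_l(\bar x)}\le\kappa(\mathbf a)\kappa(\mathbf c)\frac{g_k(x)}{g_k(\bar x)}.\qquad\square
$$

### 3.3. Convexity of the Attainable Set

**Lemma 3.3.** *Let $U,S$ be positive row-stochastic $K\times n$ matrices with $\operatorname{bc}(U)\le\rho$ and $\operatorname{bc}(S)\le\tau$. Let $Q$ be a probability vector with $U^TQ=S^TQ$. If $m>0$ satisfies*

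$$
m(\rho+\tau)^2+\tau^2\le1, \tag{6}
$$

*then, for all nonzero $\phi\ge0$,*

$$
J(\phi):=\sum_kQ_k\left(\frac{\prod_j\phi_j^{U_{kj}}}{(S\phi)_k}\right)^m\le1.
$$

*Proof.* Delete the rows with $Q_k=0$. By continuity in $m$, we may assume that (6) is strict.

The function $J$ is homogeneous of degree zero, is continuous on the simplex, and vanishes when a coordinate is zero. It therefore has a positive maximizer $\phi$. At this point put

$$
u=\exp(U\log\phi),\qquad d=S\phi,\qquad r=(u/d)^m,\qquad D=\operatorname{osc}\log\phi .
$$

By (3) and (4), $\operatorname{osc}\log d\le\tau D$ and $\operatorname{osc}\log r\le m(\rho+\tau)D$.

The equation $\nabla J(\phi)=0$ reads $U^T(Qr)=\phi\,S^T(Qr/d)$. Using $U^TQ=S^TQ$, we obtain

$$
\log\phi=\log\frac{U^T(Qr)}{U^TQ}-\log\frac{S^T(Qr/d)}{S^TQ}.
$$

Applying (3) to $U^T$ and $S^T$ gives

$$
D\le\rho\operatorname{osc}\log r+\tau\operatorname{osc}\log(r/d)\le\big(m(\rho+\tau)^2+\tau^2\big)D.
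$$

Hence $D=0$, and the maximum is $J(\mathbf 1)=1$. $\square$

Lemma 3.3 involves neither constraints nor fixed costs. We remove both at once by charging the fixed cost to the inputs in proportion to $\nu$.

**Theorem 3.1.** *Consider an instance in $\mathcal I(\rho,\tau)$ with $\rho,\tau<1$, and let $m>0$ satisfy (6). If $\bar x$ is $Q$-stationary, then*

$$
\sum_kQ_k\left(\frac{\gamma_k(x)}{\gamma_k(\bar x)}\right)^m\le1,\qquad x\in\mathcal X. \tag{7}
$$

*In particular, under (2), every positive stationary point of the stochastic problem is globally optimal.*

*Proof.* Let $\nu_0=\sum_kQ_ks_{k0}>0$, and define

$$
S_{kj}=s_{kj}+s_{k0}\,\nu_j/\nu_0,\qquad j\in[n].
$$

By Lemma 3.2(a), $S$ is positive and row-stochastic, and $S^TQ=\mathbf a^TQ$. It is obtained from $\mathbf c$ by scaling rows and taking nonnegative combinations of columns, so $\operatorname{bc}(S)\le\tau$. For $\phi=x/\bar x$, the same lemma gives

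$$
(S\phi)_k\le\sum_{j=1}^ns_{kj}\phi_j+s_{k0}=\frac{g_k(x)}{g_k(\bar x)}.
$$

Lemma 3.3 with $U=\mathbf a$ now yields (7), the case $x=0$ being trivial. For the last statement, take $m=1$ and $Q_k\propto p_k\gamma_k(\bar x)$. $\square$

Define

$$
\Gamma_m=\{z\in\mathbb R^K_+: z\le\gamma(x)^m\text{ for some }x\in\mathcal X\}.
$$

We call $\Gamma_1$ the *attainable set*.

**Theorem 3.2.** *For every instance in $\mathcal I(\rho,\tau)$, the set $\Gamma_1$ is convex if (2) holds. If $\rho,\tau<1$, then $\Gamma_m$ is convex for every $m>0$ satisfying (6).*

*Proof.* First let $\rho,\tau<1$, and take a nonzero $z\in\operatorname{conv}\Gamma_m$. Let $\bar x$ maximize $\min_{k:z_k>0}\gamma_k(x)^m/z_k$ over $\mathcal X$, with value $t$. Then $t>0$, so $\bar x>0$.

Apply Lemma 3.1 to the logarithms of these ratios. It shows that $\bar x$ is $Q$-stationary for some $Q$ supported on indices with $\gamma_k(\bar x)^m=tz_k$. By (7), the linear inequality $\sum_kQ_kz'_k/\gamma_k(\bar x)^m\le1$ holds for all $z'\in\Gamma_m$, and hence at $z$. There it reads $1/t\le1$. Thus $z\le\gamma(\bar x)^m$, and $z\in\Gamma_m$.

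The only other pair satisfying (2) is $(\rho,\tau)=(1,0)$. In that case all denominators are proportional. Each $\gamma_k$ is then a concave function of $x/g_1(x)$, which ranges over a polytope, so $\Gamma_1$ is convex. $\square$

Under (2), the expected efficiencies of any lottery over production plans can therefore be matched by one plan, in all scenarios simultaneously.

## 4. Algorithms Within the Threshold

### 4.1. The Stochastic Problem

Let $F=p^T\gamma$, and discard scenarios of probability zero. Each step of Algorithm 1 is a geometric program, which is convex in $\log x$.

> **Algorithm 1** Successive geometric programming
>
> **Step 1:** Set $Q^0=p$ and $t=0$.
>
> **Step 2:** Find $x^t$ maximizing $\sum_kQ^t_k\log\gamma_k(x)$ over $\mathcal X$.
>
> **Step 3:** Set $Q_k^{t+1}=p_k\gamma_k(x^t)/F(x^t)$, increase $t$ by one, and go to Step 2.

**Theorem 4.1.** *Suppose (2) is strict, so that $\theta:=(\rho+\tau)^2/(1-\tau^2)<1$. On $\mathcal I(\rho,\tau)$, Algorithm 1 with exact subproblem solutions satisfies*

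$$
\log\frac{\vartheta^*}{F(x^t)}\le\theta^{\,t}\log\big(\kappa(\mathbf a)\kappa(\mathbf c)\big),\qquad t\ge0.
$$

*Proof.* Each $x^t$ is $Q^t$-stationary. If $\theta=0$, Lemma 3.2(b) shows that it is optimal. Assume $\theta>0$, let $x^*$ be optimal, and put

$$
Q^*_k=\frac{p_k\gamma_k(x^*)}{\vartheta^*},\quad r^t_k=\frac{\gamma_k(x^*)}{\gamma_k(x^t)},\quad e_t=\log\frac{\vartheta^*}{F(x^t)},\quad D_t=\sum_kQ^*_k\log\frac{Q_k^*}{Q_k^t}.
$$

Both $e_t$ and $D_t$ are nonnegative, and Step 3 gives $D_{t+1}+e_t=\sum_kQ_k^*\log r_k^t$. Jensen's inequality and (7) with $m=1/\theta$ imply

$$
\sum_kQ^*_k\log\frac{Q^t_k(r_k^t)^{1/\theta}}{Q^*_k}\le\log\sum_kQ^t_k(r^t_k)^{1/\theta}\le0.
$$

Therefore $D_{t+1}+e_t\le\theta D_t\le\theta(D_t+e_{t-1})$ for $t\ge1$. Finally, $D_1+e_0\le\log(\kappa(\mathbf a)\kappa(\mathbf c))$ by Lemma 3.2(b). $\square$

For known exponents and costs varying by a factor of at most two, we may take $\theta=1/8$. Then $e_6\le8^{-6}\log4<10^{-5}$, as claimed in Section 1.1.

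### 4.2. Distributionally Robust Optimization

We use Grötschel et al. (1988, Theorem 4.3.13). It states that a convex function given by an evaluation oracle can be weakly minimized in oracle-polynomial time over a convex body given by a weak membership oracle and known inner and outer balls. "Weak" allows a tolerance whose encoding length is part of the input.

**Theorem 4.2.** *If (2) holds, an $\epsilon$-optimal solution of (1) on $\mathcal I(\rho,\tau)$ is computable in time polynomial in $L$ and $\log(1/\epsilon)$.*

*Proof.* Problem (1) amounts to maximizing the concave function $z\mapsto\min_{p\in\mathcal D}p^Tz$ over $\Gamma_1$. This function is 1-Lipschitz in the maximum norm and is evaluated by linear programming. The set $\Gamma_1$ is compact, and it is convex by Theorem 3.2.

By (A1), $\mathcal X$ contains a rational point $x^\circ$ with all coordinates at least $2^{-\operatorname{poly}(L)}$. Hence $\Gamma_1$ contains a known cube of side $2^{-\operatorname{poly}(L)}$, and it lies in one of side $2^{\operatorname{poly}(L)}$. In particular, $\vartheta^*\ge2^{-\operatorname{poly}(L)}$.

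To test membership of $z\ge0$ with tolerance $\delta$, maximize the concave function

$$
\min_k\{f_k(x)-z_kg_k(x)\} \tag{8}
$$

over $\mathcal X$ to accuracy $\delta\min_kc_{k0}$. The ellipsoid method does this in polynomial time. Indeed, contracting $\mathcal X$ toward $x^\circ$ by an exponentially small amount loses negligibly, by concavity. On the contracted set, (8) has a Lipschitz constant of polynomial encoding length.

If $z\in\Gamma_1$, the resulting point satisfies $\gamma(x)\ge z-\delta\mathbf 1$. Evaluating $\gamma(x)$ therefore either shows that $z\notin\Gamma_1$ or certifies $\gamma(x)\ge z-2\delta\mathbf 1$. This is a weak membership oracle.

The cited theorem returns a nearly optimal $z$ within distance $\delta$ of $\Gamma_1$. The positive part of $z-\delta\mathbf 1$ belongs to $\Gamma_1$, and one more solution of (8) recovers a plan. It suffices to take $\delta=\epsilon\,2^{-\operatorname{poly}(L)}$. $\square$

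## 5. An Approximation Scheme Beyond the Threshold

Fix $\rho,\tau<1$, and let $\kappa$ be an integer bounding $\kappa(\mathbf a)$ and $\kappa(\mathbf c)$ on $\mathcal I(\rho,\tau)$. Constants in $O(\cdot)$ in this section depend only on $\kappa$. We show that guessing one output and a constant number of scenario costs leaves a concave problem.

### 5.1. Reformulation

Multiply each pair $f_k,g_k$ by a common constant so that $b_{kj}:=c_{kj}/c_{1j}\in[1,\kappa]$ for $0\le j\le n$. The Charnes-Cooper map $y_j=c_{1j}x_j/g_1(x)$ sends $\mathcal X$ bijectively onto a polytope $\mathcal Y$ and sends segments onto segments.

By solving single-ratio problems, find rationals $M_k$ with $\kappa\le M_k/\max_{\mathcal X}\gamma_k\le2\kappa$. Define

$$
d_k(y)=\frac{g_k(x)}{g_1(x)}=b_{k0}+\sum_{j=1}^n(b_{kj}-b_{k0})y_j,\qquad h_k(y)=\frac{f_k(x)}{M_kg_1(x)}.
$$

Here $h_k$ is a monomial in $y$ with exponents $a_{kj}$. On $\mathcal Y$ we have $1\le d_k\le\kappa$ and $h_k\le1$. Moreover,

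$$
\frac{\gamma_k(x)}{M_k}=\frac{h_k(y)}{d_k(y)}=\max_{w_k\ge0}\Big\{2\sqrt{w_kh_k(y)}-w_kd_k(y)\Big\}, \tag{9}
$$

with maximizer $w_k=h_k/d_k^2$.

Let $x^*$ be optimal for (1), with corresponding $(y^*,w^*)$. It is positive. By Lemma 3.1, it is stationary for $p^{*T}\gamma$ for some $p^*\in\mathcal D$ with $p^{*T}\gamma(x^*)=\vartheta^*$. Put $\alpha_j=a_{1j}$ and $\mu=1/(4\kappa^4)$. Then

$$
M_k\le2\kappa^3\gamma_k(x^*),\qquad h_k(y^*)\ge w_k^*\ge2\mu,\qquad y_j^*\le\kappa^2\alpha_j. \tag{10}
$$

The first two bounds follow from Lemma 3.2(b). The third follows from $\nu_j\ge0$, since $s_{kj}\ge y_j^*/\kappa$ and $a_{kj}\le\kappa\alpha_j$.

Taking $x=x^\circ$ in (5) also gives a computable $y_{\min}=2^{-\operatorname{poly}(L)}$ with $y^*_j\ge2y_{\min}$. Thus $(y^*,w^*)$ belongs to the convex set

$$
\mathcal Z=\{(y,w): y\in\mathcal Y,\ \ y_{\min}\le y_j\le2\kappa^2\alpha_j,\ \ h_k(y)\ge\mu,\ \ \mu\le w_k\le1\ \text{ for all }j,k\}.
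$$

### 5.2. Approximation Problem

Set

$$
\chi=\frac{\mu^2}{9\kappa^2},\qquad\sigma=\frac{\chi^2}{4\kappa^4},\qquad r=\left\lceil\frac{4\kappa^4}{\sigma^2}\right\rceil .
$$

Define $e_k\in\mathbb R^n$ by $e_{kj}=(b_{kj}-b_{k0})\sqrt{\alpha_j}$, so that $\|e_k\|_2\le\kappa$. For $p\in\mathcal D$, let $q(p)$ be the probability vector with $q_k(p)\propto p_kM_k$. For a list $I=(i_1,\dots,i_r)\in[K]^r$, put

$$
E_I(p)=\Big\|\sum_kq_k(p)e_ke_k^T-\frac1r\sum_{l=1}^re_{i_l}e_{i_l}^T\Big\|_F,\qquad\mathcal D_I=\{p\in\mathcal D:E_I(p)\le\sigma\}.
$$

Drawing the $i_l$ independently from $q(p^*)$ gives $\mathbb E[E_I(p^*)^2]\le\kappa^4/r$. Hence some list $I^*$ has $E_{I^*}(p^*)\le\sigma/2$.

Let $\psi(s)=s-1-\log s$. For guesses $t\in[\mu,1]$ and $u\in[1,\kappa]^r$, define

$$
\begin{aligned}
R(y)&=\frac{\mu t}{\kappa}\,\psi\Big(\frac{h_1(y)}t\Big)+\frac1{2\chi r}\sum_{l=1}^r\big(d_{i_l}(y)-u_l\big)^2,\\
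\ell_k(y,w)&=2\sqrt{w_kh_k(y)}-w_kd_k(y)-R(y).
\end{aligned}
$$

The approximation problem is

$$
\max_{(y,w)\in\mathcal Z}G(y,w),\qquad G(y,w):=\min_{p\in\mathcal D_I}\sum_kp_kM_k\ell_k(y,w). \tag{11}
$$

**Proposition 5.1.** *For every $p\in\mathcal D_I$, the function $\sum_kq_k(p)\ell_k-\chi\sum_j\alpha_j\log y_j$ is concave on $\mathcal Z$. In particular, $G$ is concave.*

*Proof.* Differentiate along a line with direction $(y',w')=(yv,wz)$ at the current point. Write

$$
N=\sum_j\alpha_jv_j^2,\qquad\bar v_k=\sum_ja_{kj}v_j,\qquad V_k=\sum_ja_{kj}(v_j-\bar v_k)^2 .
$$

Then $V_k\ge V_1/\kappa$ and $\bar v_k^2\le\kappa N$. Direct differentiation gives

$$
\big(2\sqrt{w_kh_k}\big)''=-\sqrt{w_kh_k}\,\Big(V_k+\tfrac12(z_k-\bar v_k)^2\Big),\qquad\big(t\psi(h_1/t)\big)''=tN-h_1V_1.
$$

Since $\sqrt{w_kh_k}\ge\mu$, $h_1\le1$ and $t\ge\mu$,

$$
\Big(2\sqrt{w_kh_k}-\frac{\mu t}{\kappa}\psi(h_1/t)\Big)''\le-\frac\mu2(z_k-\bar v_k)^2-\frac{\mu^2}{\kappa}N\le-3\chi(z_k^2+N).
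$$

The last step uses $z_k^2+N\le2(z_k-\bar v_k)^2+3\kappa N$.

The bilinear term satisfies

$$
(-w_kd_k)''=-2w_kz_kd_k'\le\chi z_k^2+(d_k')^2/\chi .
$$

Here $d_k'=e_k^T\xi$ with $\xi_j=y_jv_j/\sqrt{\alpha_j}$, and $\|\xi\|_2^2\le4\kappa^4N$ on $\mathcal Z$. As $p\in\mathcal D_I$,

$$
\frac1\chi\sum_kq_k(p)(d_k')^2\le\frac1{\chi r}\sum_{l=1}^r(d'_{i_l})^2+\chi N.
$$

The quadratic part of $-R$ cancels the sum on the right. Adding the estimates gives $(\sum_kq_k(p)\ell_k)''\le-2\chi N$. Since $(\sum_j\alpha_j\log y_j)''=-N$, the result follows. $\square$

> **Algorithm 2** Approximation scheme with mesh $\delta$
>
> **Step 1:** List all $I\in[K]^r$ with $\min_{p\in\mathcal D}E_I(p)\le\sigma/2$.
>
> **Step 2:** For each such $I$ and each $(t,u)$ in a grid of mesh $\delta$ on $[\mu,1]\times[1,\kappa]^r$, solve (11) to accuracy $\delta\min_kM_k$.
>
> **Step 3:** Map the solutions back to $\mathcal X$ and return the best one for (1).

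### 5.3. Convergence Analysis

**Theorem 5.1.** *For fixed $\rho,\tau<1$, Algorithm 2 with a suitable $\delta=\Theta(\epsilon^2)$ is an FPTAS for (1) on $\mathcal I(\rho,\tau)$.*

*Proof.* Consider the list $I^*$, first with the exact guesses $t=h_1(y^*)$ and $u_l=d_{i_l}(y^*)$. Both $R$ and its gradient vanish at $y^*$. By (9), $M_k\ell_k(y^*,w^*)=\gamma_k(x^*)$, and $(y^*,w^*)$ is stationary for $\sum_kp_k^*M_k\ell_k$ on $\mathcal Z$.

Put $W=\sum_kp_k^*M_k\ge\vartheta^*$. The tangent inequality for the concave function in Proposition 5.1 yields

$$
\sum_kp_k^*M_k\ell_k(y,w)\le\vartheta^*-\chi W\Delta(y),\qquad\Delta(y):=\sum_j\alpha_j\psi(y_j/y_j^*).
$$

Moving $(t,u)$ to a nearest grid point changes $R$ by $O(\delta)$, uniformly on $\mathcal Z$. For that grid point,

$$
G(y,w)\le\vartheta^*+W\big(O(\delta)-\chi\Delta(y)\big),\qquad G(y^*,w^*)\ge(1-O(\delta))\vartheta^*.
$$

The first inequality uses $p^*\in\mathcal D_{I^*}$. The second uses (10) and $\mathcal D_{I^*}\subseteq\mathcal D$. The solution found in Step 2 therefore has $\Delta(y)=O(\delta)$.

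For $s>0$ we have $|\log s|+|s-1|=O(\sqrt{\psi(s)}+\psi(s))$. By the Cauchy-Schwarz inequality,

$$
\sum_j\alpha_j\big(|\log(y_j/y_j^*)|+|y_j/y_j^*-1|\big)=O(\sqrt\delta).
$$

Since $a_{kj}\le\kappa\alpha_j$ and $y_j^*\le\kappa^2\alpha_j$, both $\log h_k$ and $d_k$ change by $O(\sqrt\delta)$ between $y^*$ and $y$. Thus $\gamma_k(x)\ge(1-O(\sqrt\delta))\gamma_k(x^*)$ in every scenario. This proves the accuracy claim for the whole ambiguity set $\mathcal D$.

It remains to bound the running time. There are $O(K^r\delta^{-r-1})$ subproblems. The test in Step 1 is a rational convex quadratic program in $q$. Each retained $\mathcal D_I$ is a polytope cut by one second-order cone constraint, and the test supplies a point satisfying this constraint with margin $\sigma/2$. Hence $G$ can be evaluated to any precision in polynomial time.

The slack in the definition of $\mathcal Z$ ensures that it contains a ball of radius $2^{-\operatorname{poly}(L)}$. On $\mathcal Z$, all functions involved have Lipschitz constants at most $2^{\operatorname{poly}(L)}$. The ellipsoid method therefore solves each problem (11) in polynomial time. $\square$

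## 6. Hardness Results

### 6.1. Sharpness of the Threshold

We need a gap version of the construction of Pardalos & Vavasis (1991). Appendix A gives the proof.

**Lemma 6.1.** *From a 3-CNF formula one can construct in polynomial time a rational $\eta\in(0,1)$ and a function $\Psi(u,\zeta)$ on $\mathbb R\times\mathbb R^N$ with the following properties.*

*(a) $\Psi$ is the maximum of a list of rational affine functions, one of which is zero.*

*(b) If the formula is satisfiable, then $\Psi(u,\zeta)=u^2$ at some point of $[0,1]^{1+N}$.*

*(c) Otherwise, $\Psi(u,\zeta)\ge u^2+\eta$ whenever $|u|\le2$.*

**Theorem 6.1.** *Suppose (2) fails. Then $\mathcal I(\rho,\tau)$ contains an instance with nonconvex $\Gamma_1$. Unless P = NP, no algorithm finds $\epsilon$-optimal solutions on this class in time polynomial in $L$ and $\log(1/\epsilon)$, even for two equally likely scenarios.*

*Proof.* By decreasing $\rho$ and $\tau$ if necessary, we may assume that both are rational and less than one, and that (2) still fails.

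*Step 1: two inputs.* For $0\le s<1$ and $|t|\le1$, let

$$
H_s(t)=\frac12\sum_\pm\frac{(1+t)^{(1\pm\rho)/2}(1-t)^{(1\mp\rho)/2}}{1\mp st}.
$$

The logarithms of the two ratios are $\pm(\rho+s)t+(s^2-1)t^2/2+O(|t|^3)$. As $H_s$ is even,

$$
H_s(t)=1+\lambda t^2+O(t^4),\qquad\lambda=\tfrac12\big((\rho+s)^2+s^2-1\big). \tag{12}
$$

Let $s_0\in(0,\tau)$ be the value of $s$ at which $\lambda=0$. Apply Lemma 3.3 with $m=1$, uniform $Q$ and $\phi=(1+t,1-t)$, taking $\frac12(1\pm\rho,1\mp\rho)$ as the rows of $U$ and $\frac12(1\mp s_0,1\pm s_0)$ as the rows of $S$. It gives $H_{s_0}\le1$. Comparing denominators, we get $H_s(t)\le1+(s-s_0)|t|/(1-\tau)$ for $s_0<s<\tau$.

Put $\beta=1-s/\tau$. Fix a rational $s\in(s_0,\tau)$ so close to $s_0$ that

$$
H_s(t)\le1+\beta|t|/16,\qquad|t|\le1. \tag{13}
$$

Now $\lambda$ and $\beta$ are positive constants. Constants in $O(\cdot)$ below depend only on $\rho,\tau,s$.

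*Step 2: the scenarios.* Take $n=2M$ inputs, in two groups of size $M$. The two scenarios, indexed by $\pm$, have productivity one, fixed cost $\beta$, and the following data.

| | Exponent of each input | Cost of each input |
|---|---|---|
| First group | $(1\pm\rho)/n$ | $(1-\beta)(1\mp\tau)/n$ |
| Second group | $(1\mp\rho)/n$ | $(1-\beta)(1\pm\tau)/n$ |

Then $\operatorname{bc}(\mathbf a)=\rho$ and $\operatorname{bc}(\mathbf c)=\tau$. Both efficiencies are nondecreasing along rays from the origin.

For the first claim, take $M=1$ and the single constraint $x_1+x_2\le2$. At $x=(1+t,1-t)$, the efficiencies are the two ratios in $H_s(t)$. Their product is $(1-t^2)/(1-s^2t^2)\le1$, so $z_1z_2\le1$ on $\Gamma_1$. Averaging the efficiency vectors at $t$ and $-t$ gives $(H_s(t),H_s(t))$. By (12), this point is outside $\Gamma_1$ for small $t\ne0$.

*Step 3: the feasible set.* Given a formula, take $\Psi,\eta,N$ from Lemma 6.1 and let $M=N+1$. Let $\operatorname{av}(x)$ be the mean of all coordinates. Define the linear functions

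$$
t(x)=\frac1M\sum_{j\le M}x_j-\operatorname{av}(x),\qquad z_i(x)=x_i-x_M,\quad i\in[N].
$$

For a small rational $\delta>0$, define on the hyperplane $\operatorname{av}=1$

$$
P=\max\Big\{\frac{\lambda\delta^4}{\beta}\,\Psi\Big(\frac t{\delta^2},\frac z{\delta^3}\Big),\ \frac{|t|-\delta^2}2\Big\}.
$$

Extend each affine piece to a linear form by multiplying its constant term by $\operatorname{av}(x)$.

The two pieces from the second entry have coefficients at least $-1/n$. The coefficients of the other pieces are bounded in absolute value by $\delta$ times a number of polynomial encoding length. For small enough $\delta$, again of polynomial encoding length, the set

$$
\mathcal X=\{x\ge0:\operatorname{av}(x)+P(x)\le1\}
$$

therefore satisfies (A1).

Let $\phi\ge0$ with $\operatorname{av}(\phi)=1$. The ray through $\phi$ leaves $\mathcal X$ at $\phi/(1+P(\phi))$. Hence $\vartheta^*$ is the maximum over such $\phi$ of

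$$
V(\phi)=\frac12\sum_\pm\frac{f_\pm(\phi)}{1\mp st+\beta P}.
$$

The group means are $1+t$ and $1-t$. The arithmetic-geometric mean inequality within each group gives

$$
V(\phi)\le\frac{H_s(t)}{1+\beta P/(1+|t|)}. \tag{14}
$$

*Step 4: the gap.* Suppose the formula is satisfiable, and take $(u,\zeta)$ from Lemma 6.1(b). Choose $\phi$ constant on the second group, with $t=\delta^2u$ and $z=\delta^3\zeta$. Then $\beta P=\lambda t^2$.

The coordinates in the first group differ from their mean by at most $\delta^3$. Their geometric mean is thus at least $(1+t)(1-O(\delta^6))$. By (12),

$$
V(\phi)\ge\frac{(1-O(\delta^6))H_s(t)}{1+\lambda t^2/(1-|t|)}\ge1-O(\delta^6).
$$

Suppose the formula is unsatisfiable. If $|t|\le2\delta^2$, then $\beta P\ge\lambda t^2+\lambda\eta\delta^4$, so (12) and (14) give

$$
V(\phi)\le1-\lambda\eta\delta^4+O(\delta^6).
$$

If $|t|>2\delta^2$, then $P\ge|t|/4$, so (13) and (14) give

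$$
V(\phi)\le\frac{1+\beta|t|/16}{1+\beta|t|/8}\le1-\frac{\beta\delta^2}{16}.
$$

Require also that $\delta^2$ be at most a sufficiently small constant times $\eta$. Then $\vartheta^*\ge1-\lambda\eta\delta^4/4$ for satisfiable formulas, and $\vartheta^*\le1-3\lambda\eta\delta^4/4$ otherwise. An $\epsilon$-optimal solution with $\epsilon=\lambda\eta\delta^4/8$ decides satisfiability, and $\log(1/\epsilon)$ is polynomial in the size of the formula. $\square$

In these instances, exponents vary by the factor $(1+\rho)/(1-\rho)$ and costs by at most $(1+\tau)/(1-\tau)$. The constants $3+2\sqrt2$ and $(3+\sqrt5)/2$ in Section 1.1 are therefore best possible.

### 6.2. Unbounded Variation

**Theorem 6.2.** *Suppose $\tau=1$, or suppose $\rho=1$ and $\tau>0$. Unless P = NP, the stochastic problem on $\mathcal I(\rho,\tau)$ has no FPTAS.*

*Proof.* We use unnormalized scenario weights, which does not affect relative accuracy.

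*Case $\rho=1$, $\tau>0$.* Take a graph on $n$ vertices with stability number $\alpha$. Let $B$ be its adjacency matrix plus the identity. The Motzkin-Straus theorem states that the minimum of $x^TBx$ over the simplex is $1/\alpha$.

Let $\delta=n^{-2}$, where we may assume $\delta\le\tau$. Use unit weights and

$$
f_k=x_k,\qquad g_k=1+\mathbf 1^Tx+\delta(Bx)_k,\qquad\mathcal X=\{x\ge0:\mathbf 1^Tx\le1\}.
$$

All costs lie in $[1,1+\delta]$, so $\operatorname{bc}(\mathbf c)\le\tau$. The optimum has $\mathbf 1^Tx=1$. There the objective equals $1/2-\delta x^TBx/4$ plus a remainder in $[0,\delta^2/8]$. Thus

$$
\vartheta^*\in\frac12-\frac{\delta}{4\alpha}+\Big[0,\frac{\delta^2}8\Big].
$$

For distinct $\alpha\in[n]$, these intervals are at least $\delta^2/8$ apart. An FPTAS would therefore compute $\alpha$.

*Case $\tau=1$.* Take a graph with $N$ vertices and edge set $E$. Use $n=2N$ inputs $x_i^\pm$, with constraints $x_i^++x_i^-\le2$ and $0\le x_i^\pm\le1+\delta$, where $0<\delta\le1/20$. Every numerator is the geometric mean $f$ of the inputs, so $\operatorname{bc}(\mathbf a)=0$. There are two kinds of scenarios:

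- Each input $x_j$ gives the cost $(2+5x_j)/7$, with weight $1/n$.
- Each edge $\{i,l\}$ gives the two costs $(4+5x_i^\pm+5x_l^\mp)/14$, each with weight $\omega=1/(50N^2)$.

The total weight satisfies $1\le W\le51/50<50/49$.

Every fixed cost is $2/7$, so $c_{kj}x_j/g_k^2\le7/8$. The scenarios whose cost involves $x_j$ have total weight at most $26/(25n)$. At positive feasible points, the objective $F$ therefore satisfies

$$
\frac{x_j\,\partial_jF}{f}\ge\frac1n\Big(\frac1{1+\delta}-\frac78\cdot\frac{26}{25}\Big)>0.
$$

Hence an optimum has $x_i^\pm=1\pm t_i$ with $|t_i|\le\delta$. At such points,

$$
F=W+\Big(\frac{25}{49}-\frac W2\Big)\frac1N\sum_it_i^2+\frac{25\omega}{98}\sum_{\{i,l\}\in E}(t_i-t_l)^2+O(\delta^4),
$$

with an absolute constant in the remainder. The quadratic is convex, so it is maximized at a vertex of $[-\delta,\delta]^N$. If $C$ is the size of a maximum cut, then

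$$
\vartheta^*=W+\Big(\frac{25}{49}-\frac W2\Big)\delta^2+\frac{50}{49}\,\omega\delta^2C+O(\delta^4).
$$

Take $\delta=\delta_0/N$ for a small absolute constant $\delta_0$. The remainder is then below $\omega\delta^2/10$, and an FPTAS would compute $C$. $\square$

## 7. Concluding Remarks

Under (A1)–(A3), the worst-case tractability of (1) is decided by the variation between scenarios. Within the threshold, any number of scenarios can be handled to high accuracy in polynomial time. Just outside it, two scenarios make that task NP-hard.

The generator of Dey et al. (2024) draws coefficients arbitrarily close to zero, so their test instances need not satisfy (2). We make no claim about typical instances of that generator or about their equitable allocation model.

### 7.1. Other Concave Fractional Programs

The optimality certificate extends to convex costs and to other technologies. For an elasticity of substitution $\sigma>0$, put $e=1-1/\sigma$. For a positive row-stochastic matrix $U$, let $u_k(\phi)=(\sum_jU_{kj}\phi_j^e)^{1/e}$, read as a weighted geometric mean when $e=0$.

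**Proposition 7.1.** *Assume (A1). Let $f_k\ge0$ be continuous and $g_k>0$ be convex on $\mathbb R^n_+$. Let $\bar x>0$ be a stationary point of $\sum_kp_kf_k/g_k$ at which all these functions are positive and differentiable. Suppose that:*

*(a) $f_k(\bar x\phi)\le f_k(\bar x)u_k(\phi)$ for all $\phi>0$, where $\operatorname{bc}(U)\le\rho$;*

*(b) the tangent planes of the $g_k$ at $\bar x$ have a positive coefficient matrix, including intercepts, with Birkhoff coefficient at most $\tau$.*

*If $\rho^2+2\sigma\tau(\rho+\tau)<1$, then $\bar x$ is a global maximizer over $\mathcal X$.*

*Proof.* Replace each $f_k$ by its majorant and each $g_k$ by its tangent plane. This can only increase the ratios, and it preserves their values and gradients at $\bar x$. The proof of Theorem 3.1 reduces the claim to

$$
\sum_kQ_k\frac{u_k(\phi)}{(S\phi)_k}\le1,
$$

where $U^TQ=S^TQ$ and $\operatorname{bc}(S)\le\tau$.

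The left side has a positive maximizer on the simplex. It vanishes on the boundary if $e\le0$, and it has infinite inward derivative there if $e>0$. With $d=S\phi$, the first-order condition is

$$
U^T(Qu^{1/\sigma}/d)=\phi^{1/\sigma}S^T(Qu/d^2).
$$

Put $D=\operatorname{osc}\log\phi$. By (3) and (4), $\operatorname{osc}\log u\le\rho D$ and $\operatorname{osc}\log d\le\tau D$. As in Lemma 3.3,

$$
D/\sigma\le\rho(\rho/\sigma+\tau)D+\tau(\rho+2\tau)D.
$$

The hypothesis forces $D=0$, so the maximum is one. $\square$

For example, suppose all scenarios share, up to productivity, one constant-returns CES technology with positive weights and $\sigma\le1/2$. Then every positive stationary point is globally optimal, however much the positive affine cost coefficients vary.

## References

Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Transactions on Information Theory*, 18.

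Avriel, M., & Williams, A. C. (1970). Complementary geometric programming. *SIAM Journal on Applied Mathematics*, 19.

Benson, H. P. (2002). Global optimization algorithm for the nonlinear sum of ratios problem. *Journal of Optimization Theory and Applications*, 112.

Benson, H. P. (2004). On the global optimization of sums of linear fractional functions over a convex set. *Journal of Optimization Theory and Applications*, 121.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180.

Bradley, S. P., & Frey, S. C. (1974). Fractional programming with homogeneous functions. *Operations Research*, 22.

Charnes, A., & Cooper, W. W. (1962). Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9.

Depetrini, D., & Locatelli, M. (2011). Approximation of linear fractional-multiplicative problems. *Mathematical Programming*, 128.

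Dey, S., Kim, C., & Mehrotra, S. (2024). An algorithm for stochastic convex-concave fractional programs with applications to production efficiency and equitable resource allocation. *European Journal of Operational Research*.

Freund, R. W., & Jarre, F. (2001). Solving the sum-of-ratios problem by an interior-point method. *Journal of Global Optimization*, 19.

Frieze, A., Kannan, R., & Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51.

Gautier, A., Hein, M., & Tudisco, F. (2020). Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains. arXiv:2002.02447.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Kim, C., & Mehrotra, S. (2021). Solution approaches to linear fractional programming and its stochastic generalizations using second order cone approximations. *SIAM Journal on Optimization*, 31.

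Koehler, F., Lee, H., & Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *Conference on Learning Theory*.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9.

Mittal, S., & Schulz, A. S. (2013). An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141.

Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17.

Pardalos, P. M., & Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1.

Shen, K., & Yu, W. (2018). Fractional programming for communication systems, Part I: Power control and beamforming. *IEEE Transactions on Signal Processing*, 66.

## Appendix A. Proof of Lemma 6.1

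Let the formula have $m$ variables, and put $\eta=81^{-m}/160$. The vector $\zeta$ consists of $\xi_i$ for $i\in[m]$ and $\omega_{ij}$ for $i<j$. Consider the constraints

$$
0\le\xi_i\le1,\qquad\omega_{ij}\ge0,\qquad\omega_{ij}\ge\xi_i+\xi_j-1,\qquad u=\sum_i9^{-i}\xi_i .
$$

For each clause, add the constraint that its literals, written as $\xi_i$ or $1-\xi_i$, sum to at least one. Express all constraints as affine inequalities $v_l(u,\zeta)\le0$, and define

$$
\ell=\sum_i81^{-i}\xi_i+2\sum_{i<j}9^{-i-j}\omega_{ij},\qquad\Psi=\max\Big\{0,\ \ell,\ \frac5\eta\max_lv_l\Big\}.
$$

This gives (a). A satisfying assignment with $\omega_{ij}=\xi_i\xi_j$ has $\Psi=\ell=u^2$, which gives (b).

For (c), suppose $|u|\le2$ and $\Psi(u,\zeta)<u^2+\eta$. Then every $v_l<\eta$. Let $\xi'$ be the projection of $\xi$ onto $[0,1]^m$. Put $\omega'_{ij}=\max\{0,\xi'_i+\xi'_j-1\}$ and $u'=\sum_i9^{-i}\xi_i'$, and let $\ell'$ be the corresponding value of $\ell$.

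We have $|\xi_i'-\xi_i|\le\eta$ and $\omega'_{ij}\le\omega_{ij}+3\eta$. Hence $|u'-u|\le2\eta$ and $\ell'\le\ell+\eta$, so $\ell'-u'^2<10\eta$.

Let $\delta_i=\min\{\xi_i',1-\xi_i'\}$. Then $\xi'_i(1-\xi'_i)\ge\delta_i/2$, and

$$
\xi'_i\xi'_j-\omega'_{ij}=\min\{\xi'_i\xi'_j,\ (1-\xi'_i)(1-\xi'_j)\}\le\delta_i .
$$

Using $\sum_{j>i}9^{-j}\le9^{-i}/8$, we obtain

$$
\ell'-u'^2=\sum_i81^{-i}\xi'_i(1-\xi'_i)-2\sum_{i<j}9^{-i-j}(\xi'_i\xi'_j-\omega'_{ij})\ge\frac14\sum_i81^{-i}\delta_i.
$$

It follows that $\delta_i<1/4$ for every $i$. At $\xi'$, the literals of each clause sum to at least $1-4\eta>3/4$. Some literal of each clause thus exceeds $1/4$, and hence exceeds $3/4$. Rounding $\xi'$ satisfies the formula, which proves (c). $\square$
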